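# Neutral Mode Correction on Unstable Halo Orbits Under Missed Thrust Events and Maneuver Execution Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Halo orbit stationkeeping relies on the premise that only the unstable Floquet modes decide whether a spacecraft can be recovered, because the neutral modes can be corrected slowly. This paper asks whether the premise survives when missed thrust events and execution errors act together. The setting is a linear periodic system with bounded burns, exact state knowledge, Markov outages satisfying a mixing condition, nondegenerate proportional errors, and modal controllability at each burn node. The answer depends on $\rho(1)$, the best growth rate of the first moment of the unstable coordinates. If $\rho(1)<1$, the optimal recovery probability is independent of the neutral coordinates. The least risk of removing a neutral oscillation or energy offset within $N$ revolutions is then $N^{1-\alpha+o(1)}$, where $\alpha>1$ is the critical moment order. If $\rho(1)>1$, every policy succeeds with probability exponentially small in the size of that offset, and this order is attained for small errors. The second case occurs whenever the mean outage exceeds the e-folding time of the orbit, however small the errors are. A local, small-thrust form of the dichotomy is proved for the nonlinear three-body dynamics. The case $\rho(1)=1$ is left open.

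## 1. Introduction

A spacecraft displaced from an unstable halo orbit has deviations of three kinds. The stable ones decay, the unstable ones grow, and the neutral ones persist or drift. The neutral deviations include the offset in Jacobi constant and any quasi-periodic oscillation. Floquet mode control [2] concentrates on the unstable deviations, and deterministic theory supports this choice. For a controllable linear system with bounded inputs, the null controllable region is the product of the region of the unstable subsystem with the whole remaining subspace [3, 4]. The neutral modes can even be removed with arbitrarily little control energy, for periodic systems as well [5, 6].

In flight, the thruster suffers missed thrust events (MTEs) [7], and each executed burn carries a maneuver execution error (MEE) that grows with its size [8]. Shrivastava and Oguri [1] combine both effects in a periodic Markov jump system with multiplicative noise and synthesize mean square stabilizing gains. Their invariance condition must be relaxed during outages, so some risk of losing the orbit remains. Subsequent work optimizes trajectories against multiple MTEs [9, 10]. To our knowledge, it has not been asked whether the neutral modes contribute to the risk that *no* policy can avoid.

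The related control literature addresses different questions. Bounded control over lossy channels has been studied for Lyapunov stable plants [11]. Moment stabilizability under multiplicative actuation noise has been studied without input bounds [12, 13]. Recent work identifies the initial states from which a stochastic linear system is $L^2$-stabilizable with unconstrained inputs [14], and gives conditions under which inputs of bounded average power cannot stabilize [15]. These results do not decide whether the product structure of [3, 4] persists in probability.

A heuristic suggests that it may fail. A burn of size $u$ aimed at a neutral mode leaves an unstable error proportional to $u$. Random amplification produces power laws [16], so later outages should make this error unrecoverable with probability about $u^\alpha$. Dividing a correction into $N$ burns then gives a total risk of about $N^{1-\alpha}$, which vanishes only if $\alpha>1$. A proof must cover all policies, including those that try to hide the errors in harmless directions. It must also handle several unstable modes and the Jordan block of the neutral dynamics.

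The contributions, all under Assumptions 1–3 below, are threefold. First, we prove for the linear system that the product structure holds if $\rho(1)<1$ and fails exponentially if $\rho(1)>1$ (Theorem 1). Second, in the former case we determine the exponent of the optimal trade-off between risk and correction time (Theorem 2). Third, we extend the dichotomy to the nonlinear dynamics with a path constraint, near the orbit and for small thrust (Theorem 3). We also compute the threshold exactly for orbits with one unstable multiplier (Proposition 3).

Section 2 states the problem, and Section 3 introduces the moment growth rate. Section 4 proves the main results, Section 5 applies them to halo orbits, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\operatorname{spr}$ is the spectral radius. The constants $C,c>0$ and $\theta\in(0,1)$ may change between lines. Unless stated otherwise, they depend only on the system and on $p$, and not on the thrust bound, horizon, initial state or policy.

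## 2. Problem Statement

### 2.1 Sampled Dynamics

Sample each revolution at $T$ nodes, and let $x_k\in\mathbb R^n$ be the deviation from the baseline orbit. For impulsive or zero-order-hold propulsion,

$$x_{k+1}=F_k\big(x_k,(I+\Delta_k)u_k\big),\tag{1}$$

where $F_k$ is smooth and $T$-periodic, $F_k(0,0)=0$, and $\Delta_k$ is the MEE. The linearization is

$$x_{k+1}=A_kx_k+B_k(I+\Delta_k)u_k,\tag{2}$$

with $A_k$ invertible. Let $\Phi(l,k)$ be the state transition matrix and $M_k=\Phi(k+T,k)$ the monodromy matrix. Reference [1] represents linearization error by additional noise; here (1) is treated directly in Section 4.4.

### 2.2 Outage and Execution Error Models

The mode $r_k$ is a finite Markov chain with transition matrix $\mathcal P=(p_{ij})$. The control must lie in a $T$-periodic set $U_k(r_k)$, which equals $\mathbb R^{n_u}$ if a burn is permitted and $\{0\}$ otherwise. We call $k$ a *burn node* if some mode permits a burn there.

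**Assumption 1.** The chain is irreducible. It has a nominal mode $1$ that permits some burn and a failure mode $f$ that permits none, with $p_{11},p_{ff}>0$. Every eigenvalue of $\mathcal P$ other than $1$ has modulus at most $p_{ff}$.

For both the two-mode and the three-mode chain of [1], the other eigenvalues lie in $\{0,\ p_{11}+p_{ff}-1\}$. Both therefore qualify when $p_{11}+p_{ff}\ge1$. Fix $t_0$ such that $\mathcal P^t$ has positive entries for all $t\ge t_0$.

**Assumption 2.** The $\Delta_k$ are i.i.d., independent of the chain, have zero mean, and satisfy $|\Delta_k|\le\epsilon$. There is $c_0>0$ such that $\mathbb E|b^\top\Delta u|\ge c_0|b||u|$ for all $b,u$.

The MEE model of [1] is

$$\Delta u=\epsilon_m w_4u+\epsilon_p\,w\times u,\qquad w=(w_1,w_2,w_3),\tag{3}$$

with bounded, centered, uncorrelated $w_l$ of unit variance. Here $b^\top\Delta u$ has variance $\epsilon_m^2(b^\top u)^2+\epsilon_p^2|b\times u|^2$ and is bounded by $\epsilon|b||u|$. Assumption 2 thus holds whenever $\epsilon_m,\epsilon_p>0$.

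**Assumption 3.** $\Lambda\triangleq\operatorname{spr}M_0>1$. At each burn node $k$, $\eta^\top B_k\ne0$ for every complex left eigenvector $\eta$ of $M_{k+1}$ whose eigenvalue has modulus at least $1$.

### 2.3 Recovery Problem

A policy chooses $u_k\in U_k(r_k)$ from the information $\mathcal F_k$. This consists of $x_0$, the modes up to time $k$, the earlier errors, and any independent randomization. The policy is *admissible* if $|u_k|\le\bar u$ for all $k$.

**Problem 1.** For system (2), determine how the optimal recovery probability

$$V(x,i)=\sup_{\text{admissible}}\mathbb P(x_k\to0\mid x_0=x,\ r_0=i)$$

depends on the neutral part of $x$.

## 3. Modeling Strategy

### 3.1 Floquet Coordinates

After a periodic change of basis, $x=(z,y,s)$ and $A_k=\operatorname{blkdiag}(A^u_k,A^c_k,A^s_k)$. The blocks correspond to multipliers outside, on, and inside the unit circle, and the same superscripts denote the blocks of $B_k$, $\Phi$ and $M_k$. We choose the basis so that $|A^u_kz|\ge\mu|z|$ and $|A^s_ks|\le|s|/\mu$ for some $\mu>1$. Set $d=\dim z$ and $J=M_0^c$.

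Let $V^u(z,i)$ be the supremum of $\mathbb P(z_k\to0)$ over admissible policies. Clearly $V\le V^u$ and $V^u(0,i)=1$. The product structure is the statement $V=V^u$.

Define the *neutral amplitude* $a(x)=\max|\eta^\top x|$, where $\eta$ ranges over unit left eigenvectors of $M_0$ with eigenvalues on the unit circle. It measures the oscillation amplitudes and the first-order offset in Jacobi constant. For such $\eta$, the covector $\psi_k=\Phi(0,k)^\top\eta$ is bounded, and $\psi_k^\top x_k$ changes by at most $C|u_k|$ in one step. Hence

$$a(x_0)\le|x_{NT}|+C\sum_{k<NT}|u_k|.\tag{4}$$

### 3.2 Moment Growth Rate

Let $v=(v_k(\cdot,i))$ be a $T$-periodic family of seminorms on $\mathbb R^d$, with size $\|v\|=\max_{k,i,|z|=1}v_k(z,i)$. For $p\ge1$, define

$$(\mathcal B_pv)_k(z,i)=\min_{u\in U_k(i)}\Big(\sum_jp_{ij}\,\mathbb E\,v_{k+1}\big(A^u_kz+B^u_k(I+\Delta)u,\ j\big)^p\Big)^{1/p}.$$

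The minimized expression is a seminorm in $(z,u)$. Thus $\mathcal B_pv$ is again a family of seminorms, and there is a measurable minimizer with $|u|\le C_v|z|$. The operator $\mathcal B_p$ is monotone and homogeneous.

Let $e$ be the family of Euclidean norms. By dynamic programming, $\mathcal B_p^te$ is the least value of $\|z_{k+t}\|_p$ achievable without a thrust bound. The numbers $\beta_t(p)=\|\mathcal B_p^te\|$ are submultiplicative, so

$$\rho(p)\triangleq\lim_t\beta_t(p)^{1/t}=\inf_t\beta_t(p)^{1/t}$$

exists. It is nondecreasing in $p$, and an uninterrupted outage shows that

$$\rho(p)\ge p_{ff}^{1/p}\Lambda^{1/T}.\tag{5}$$

If $\beta_t(p)<1$, the minimizing controls give $|z_{k+t}|\le C_t|z_k|$ surely, so $\beta_t(p')<1$ for $p'$ slightly above $p$. Therefore, when $\rho(1)<1$, the *critical moment order*

$$\alpha\triangleq\sup\{p\ge1:\rho(p)<1\}$$

satisfies $1<\alpha<\infty$ and $\rho(\alpha)\ge1$.

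## 4. Recovery Probability Analysis

### 4.1 The Risk Carried by a Burn

We begin with a controlled analog of the extremal norms used for generalized joint spectral radii [17].

**Lemma 1.** For each $p\ge1$ there is a family $v\ne0$ with $\mathcal B_pv\ge\rho(p)v$.

*Proof.* For $0<\vartheta<\rho(p)$, let $w^L=\max_{0\le t\le L}\vartheta^{-t}\mathcal B_p^te$. Monotonicity gives $\mathcal B_pw^L\ge\vartheta(w^L-e)$, and $\|w^L\|\to\infty$ as $L\to\infty$. Let $\vartheta\uparrow\rho(p)$, choosing $L$ so that $\|w^L\|\to\infty$. The normalized families are 1-Lipschitz, so a subsequence converges locally uniformly to some $v$ with $\|v\|=1$. Being an infimum of continuous functionals, $\mathcal B_p$ is upper semicontinuous. The inequality therefore passes to the limit. ∎

**Lemma 2.** For every seminorm $\varphi$, let $\gamma=\max_{|u|=1}\varphi(B^u_ku)$. Then, for all $z,u$,

$$\mathbb E\,\varphi\big(A^u_kz+B^u_k(I+\Delta)u\big)\ge c\big(\varphi(A^u_kz)+\gamma|u|\big),$$

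where $c$ depends only on $c_0$.

*Proof.* Call the left side $E$. Jensen's inequality gives $\varphi(A^u_kz+B^u_ku)\le E$, and hence $\mathbb E\varphi(B^u_k\Delta u)\le2E$. A supporting functional $b$ of $\varphi\circ B^u_k$ at a maximizer satisfies $|b|\ge\gamma$ and $|b^\top\cdot|\le\varphi(B^u_k\,\cdot)$. Assumption 2 then yields $c_0\gamma|u|\le2E$. Finally, $\varphi(A_k^uz)\le E+\gamma|u|$. ∎

The next lemma shows that no burn can hide its error in a harmless direction.

**Lemma 3.** If $\rho(p)>1$, there is a periodic family $W$ with $c|z|^p\le W_k(z,i)\le C|z|^p$ such that every policy satisfies

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\ge W_k+c\big(|z_k|^p+|u_k|^p\big),\tag{6}$$

where $W_k$ abbreviates $W_k(z_k,r_k)$. For $p=1$, each $W_k(\cdot,i)$ is a norm.

*Proof.* Take $v$ from Lemma 1 and set $\hat v=\mathcal B_p^Lv$ with $L=t_0+dT$. Then $\mathcal B_p\hat v\ge\rho(p)\hat v$, and $\hat v\ge\mathcal B_p^tv$ for $t\le L$. Iterating Lemma 2 gives

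$$\hat v_k(z,i)\ge c\,v_{k+t}(\Phi^u(k+t,k)z,j)\qquad\text{for all }i,j\text{ and }t_0\le t\le L.$$

Choose $(l,j)$ with $v_l(\cdot,j)\ne0$, and $t\in[t_0,t_0+T)$ with $k+t\equiv l \pmod T$. The kernel of $\hat v_k(\cdot,i)$ is then contained in

$$\{z:\ v_l(\Phi^u(k+t,k)(M_k^u)^hz,j)=0\ \text{ for }0\le h<d\}.$$

This subspace is proper, and it is $M^u_k$-invariant by the Cayley–Hamilton theorem. Some left eigenvector of $M_k^u$ therefore annihilates it. By Assumption 3, it cannot contain the range of $B^u_{k-1}$ when $k-1$ is a burn node.

Lemma 2 now gives $\mathbb E[\hat v_{k+1}^p\mid\mathcal F_k]\ge c|u_k|^p$. The same expectation is at least $\rho(p)^p\hat v_k^p$. A convex combination of the two bounds yields

$$\mathbb E[\hat v_{k+1}^p\mid\mathcal F_k]\ge\hat v_k^p+c|u_k|^p.$$

Since $\mu|z_k|\le|z_{k+1}|+C|u_k|$, we also have $|z_{k+1}|^p\ge\mu'|z_k|^p-C|u_k|^p$ for some $\mu'>1$. Take $W=\hat v^p+\kappa|z|^p$ with $\kappa>0$ small. ∎

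**Proposition 1.** If $p\ge1$ and $\rho(p)>1$, every admissible policy satisfies

$$\mathbb E\Big[\mathbb 1_{\{z_k\to0\}}\exp\Big(c\sum_{k\ge0}|u_k/\bar u|^p\Big)\Big]\le1.$$

*Proof.* By scaling, take $\bar u=1$. Since $|z_{k+1}|\ge\mu|z_k|-C$, there is $K$ such that $|z_k|$ increases forever once it exceeds $K$. Let $\tau$ be the first time this happens. We may assume $\tau>0$, and then there is a constant $K'$ with $W_k<K'$ for all $k\le\tau$. For $k<\tau$, (6) gives

$$\mathbb E[K'-W_{k+1}\mid\mathcal F_k]\le K'-W_k-c|u_k|^p\le(K'-W_k)\exp(-c|u_k|^p/K').$$

Thus $(K'-W_k)\exp\big((c/K')\sum_{l<k}|u_l|^p\big)$, stopped at $\tau$, is a nonnegative supermartingale. On $\{z_k\to0\}$ we have $\tau=\infty$ and $W_k\to0$. Fatou's lemma completes the proof. ∎

To apply Proposition 1 for every $p>\alpha$, we must exclude an interval on which $\rho=1$.

**Lemma 4.** If $1\le q<p$ and $\rho(q)\ge1$, then $\rho(p)>1$.

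*Proof.* Take $v$ from Lemma 1 for the exponent $q$, and put $\xi_k=v_k(z_k,r_k)$. Shift time so that we start from a state with $\xi_0>0$. Under every policy, $\mathbb E[\xi_{k+1}^q\mid\mathcal F_k]\ge\xi_k^q$.

For $\ell$ large, the Cayley–Hamilton theorem applied to $(M^u_k)^{\ell}$ gives $I=\sum_{h=1}^dc_h(M_k^u)^{h\ell}$ with $\sum|c_h|\le\frac12$. Hence $\xi$ at least doubles at some point of any outage of $L=d\ell T$ steps. Such an outage therefore contains a step with $\xi_{k+1}\ge b\,\xi_k$, where $b=2^{1/L}$.

Let $n_t$ count the steps before $t$ with $\xi_{k+1}\ge b\,\xi_k$. Each window of $t_0+L$ steps contains an outage of length $L$ with conditional probability bounded below. So, for each $\kappa'>0$, $\mathbb Ee^{-\kappa'n_t}$ decays exponentially, uniformly over policies.

Fix $\sigma\in(q,p)$. By strict convexity and growth at infinity, a sufficiently small $\kappa>0$ satisfies

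$$X^\sigma e^{-\kappa\mathbb 1_{\{X\ge b\}}}\ge1+\tfrac\sigma q(X^q-1)\qquad\text{for all }X\ge0.$$

Substituting $X=\xi_{k+1}/\xi_k$ when $\xi_k>0$ shows that $\mathbb E[\xi_t^\sigma e^{-\kappa n_t}]$ is nondecreasing in $t$. Hölder's inequality gives

$$\xi_0^\sigma\le(\mathbb E\xi_t^p)^{\sigma/p}\big(\mathbb Ee^{-\kappa pn_t/(p-\sigma)}\big)^{1-\sigma/p}.$$

Thus $\|z_t\|_p\ge c\|\xi_t\|_p$ grows exponentially, uniformly over policies. ∎

### 4.2 Low-Risk Correction of the Neutral Modes

In this subsection $\rho(1)<1$, $1<p<\alpha$, and there is no thrust bound. For fixed realizations of the modes and errors, (2) is linear in the initial state and the control sequence. Adapted controls can therefore be superposed, even when they come from nonlinear feedback.

Call a control started at time $k$ *decaying* if $\|z_{k+t}\|_p+\|u_{k+t}\|_p$ decays exponentially in $t$. Repeating the $t$-step minimizers for some $t$ with $\beta_t(p)<1$ gives a decaying control from each basis vector. By superposition, every $(k,i,z)$ has a *basic control*, linear in $z$, with

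$$\|z_{k+t}\|_p+\|u_{k+t}\|_p\le C\theta^t|z|.$$

The total effect of a decaying control on the neutral coordinates, referred to time $0$, is its *residual*

$$Y=\sum_{l\ge k}\Phi^c(0,l+1)B^c_l(I+\Delta_l)u_l.$$

The series converges in $L^p$ because $\Phi^c$ grows polynomially.

**Lemma 5.** For every mode $i$ and neutral vector $g$, there is a decaying control from $z_0=0$, $r_0=i$ with $\mathbb EY=g$.

*Proof.* The achievable means form a linear subspace. Suppose that $\eta\ne0$ annihilates it.

Fix $k\ge t_0$, a mode $j$, and $z$. The number $\eta^\top\mathbb EY$ is the same for all decaying controls started from $(k,j,z)$. Indeed, the difference of two of them, applied on the event $\{r_k=j\}$ of positive probability, is a decaying control from $z_0=0$. Using the basic controls, we can write this number as $\lambda_k(j)^\top z$, with $\lambda_k$ polynomially bounded in $k$.

Applying any $u\in U_k(j)$ and then a basic control gives

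$$\lambda_k(j)^\top z=\eta^\top\Phi^c(0,k+1)B^c_ku+\sum_lp_{jl}\lambda_{k+1}(l)^\top(A^u_kz+B^u_ku).\tag{7}$$

Setting $u=0$ and iterating, we get

$$\lambda_k(j)-\lambda_k(j')=\Phi^u(k+t,k)^\top\sum_l\big[(\mathcal P^t)_{jl}-(\mathcal P^t)_{j'l}\big]\lambda_{k+t}(l).$$

By Assumption 1, the right side is at most a polynomial in $t$ times $(p_{ff}\Lambda^{1/T})^t$. By (5) it tends to zero, so $\lambda_k$ does not depend on the mode.

Equation (7) now says that $\psi_k=(\lambda_k,\Phi^c(0,k)^\top\eta,0)\ne0$ satisfies $\psi_k=A_k^\top\psi_{k+1}$, and that $B_k^\top\psi_{k+1}=0$ at every burn node $k\ge t_0$. For one such node, the vectors $\psi_{k+1+hT}$, $h\ge0$, span a nonzero $M_{k+1}^\top$-invariant subspace. It has no stable component and is annihilated by $B_k^\top$. Its complexification contains an eigenvector, contradicting Assumption 3. ∎

We next spread a correction over $N$ revolutions, following the vanishing-energy idea of [5, 6]. To account for Jordan blocks, we use the norm

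$$|y|_N=\min\Big\{\sum_{|t|\le2N}|e_t|:\ y=\sum_{|t|\le2N}J^te_t\Big\},$$

which satisfies $|y|_N\le|y|\le CN^n|y|_N$.

**Lemma 6.** For $N\ge n$, every $y$ can be written as $y=\sum_{h=0}^{N-1}J^{-h}g_h$ with $|g_h|\le C|y|_N/N$.

*Proof.* Every polynomial $P$ of degree less than $n$ satisfies

$$\max_{|t|\le2N}|P(t)|\le\frac CN\sum_{h=0}^{N-1}|P(-h)|.$$

Indeed, after rescaling the variable by $N$, these averages are norms on a fixed finite-dimensional space. They converge uniformly on its unit sphere to the norm of $L^1(-1,0)$. By duality, for each $|t|\le2N$ there are weights $|\omega_h|\le C/N$ with $P(t)=\sum_h\omega_hP(-h)$ for all such $P$.

Write $J=J_1J_2$ with commuting factors, $J_1$ semisimple and $J_2$ unipotent. All integer powers of $J_1$ are bounded, and $J_2^t$ is a polynomial in $t$ of degree less than $n$. Hence

$$J^te_t=\sum_hJ^{-h}\big(\omega_hJ_1^{t+h}e_t\big).$$

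Sum this identity over a minimizing representation of $y$. ∎

**Proposition 2.** For all sufficiently large $N$ there is a policy such that

$$\sum_{k\ge0}\mathbb E|u_k|^p\le C\big(|z_0|^p+N^{1-p}|x_0|^p\big),\qquad\|x_k\|_p\le CN^{2n}\,2^{-k/(2NT)}|x_0|.\tag{8}$$

*Proof.* *One block.* By Lemma 6, write $-y_0=\sum_{h<N}J^{-h}g_h$ with $G\triangleq\max|g_h|\le C|y_0|_N/N$. At time $0$, start the basic control for $z_0$. At each time $hT$ with $h<N$, add a time-shifted control from Lemma 5 whose residual $Y_h$, referred to time $hT$, has conditional mean $g_h$. We build these as linear combinations of finitely many fixed controls, so they decay uniformly.

Run the sum of these controls until time $2NT$. For $k\le2NT$,

$$\|z_k\|_p+\|u_k\|_p\le C\big(\theta^k|z_0|+\theta^{(k-NT)_+}G\big).\tag{9}$$

The stable coordinates obey the same bound with $|z_0|+|s_0|$ in place of $|z_0|$. The mean residuals cancel $y_0$, so

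$$y_{2NT}=J^{2N}Y^z+\sum_{h<N}J^{2N-h}(Y_h-g_h)+\mathcal E.$$

Here $Y^z$ is the residual of the basic control, with $\|Y^z\|_p\le C|z_0|$. The term $\mathcal E$ accounts for the unexecuted tails, and $\|\mathcal E\|_p\le C\theta^N(|z_0|+G)$.

*Averaging.* Write $Y_h-g_h=\sum_{t\ge1}\Xi_{h,t}$, where

$$\Xi_{h,t}=\mathbb E[Y_h\mid\mathcal F_{(h+t)T}]-\mathbb E[Y_h\mid\mathcal F_{(h+t-1)T}].$$

Only burns from time $(h+t-1)T$ onward contribute to $\Xi_{h,t}$, so $\|\Xi_{h,t}\|_p\le C\theta^tG$. For fixed $t$, the vectors $J^{2N-h}\Xi_{h,t}$ are martingale differences in $h$, and their $|\cdot|_N$ norms are at most $|\Xi_{h,t}|$.

With $q=\min(p,2)$, Burkholder's inequality [18] gives $\|\sum X_h\|_p\le C(\sum\|X_h\|_p^q)^{1/q}$ for Euclidean martingale differences. It also holds for $|\cdot|_N$ with a constant independent of $N$, since every norm in dimension at most $n$ is $\sqrt n$-equivalent to a Euclidean one. Summing over $t$,

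$$\big\||y_{2NT}|_N\big\|_p\le C_1|z_0|+CN^{1/q-1}|y_0|_N.$$

*Iteration.* Let $\nu(x)=|y|_N+4C_1|z|+|s|$. The preceding bounds give $\|\nu(x_{2NT})\|_p\le\nu(x_0)/2$ for large $N$. Restart the construction from the current state every $2N$ revolutions. Within a block, $\|x_k\|_p$ is at most $CN^{2n}$ times the initial value of $\nu$. Since $\nu(x)\le C|x|$, this proves the second bound in (8).

By (9), the first block contributes at most $C(|z_0|^p+N^{1-p}|y_0|_N^p)$ to $\sum\mathbb E|u_k|^p$. Block $b\ge1$ starts with $\|z\|_p\le C\theta^N2^{-b}|x_0|$ and $\||y|_N\|_p\le C2^{-b}|x_0|$. Summing over the blocks proves the first bound. ∎

This policy becomes admissible if it stops thrusting the first time it requests $|u_k|>\bar u$. That happens with probability at most $\bar u^{-p}\sum\mathbb E|u_k|^p$. Otherwise $x_k\to0$ almost surely, because $\sum\mathbb E|x_k|^p<\infty$.

**Remark 1.** The construction uses the past error matrices, but they need not be measured. Drawing $u_k$ from its conditional law given $(x_k,r_k)$ reproduces, by induction, the law of $(x_k,r_k,u_k)$ at each time. It therefore preserves (8).

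### 4.3 The First-Moment Threshold

**Theorem 1.** Under Assumptions 1–3, system (2) has the following properties.

(a) If $\rho(1)<1$, then $V(x,i)=V^u(z,i)$ for all $x=(z,y,s)$, $i$ and $\bar u$. In particular, $V=1$ whenever $z=0$.

(b) If $\rho(1)>1$, then $V(x,i)\le\exp(-c\,a(x)/\bar u)$ for all $x$, $i$ and $\bar u$.

(c) There is $\epsilon_0>0$, depending only on the matrices, schedule and chain, such that the following holds for $\epsilon\le\epsilon_0$. As $x\to0$, $V(x,i)\to1$. Moreover, $V(x,i)\ge c\exp(-C|x|/\bar u)$ whenever $z=0$.

By (c), the obstruction in (b) occurs in systems that are locally recoverable, and its exponential order is correct.

*Proof.* *Part (a).* Fix $1<p<\alpha$ and $\delta>0$. Follow an admissible policy with $\mathbb P(z_k\to0)\ge V^u-\delta$ until the first multiple of $T$ at which $|z_k|\le\delta$. Then switch to the policy of Proposition 2, choosing $N$ so that $N^{1-p}|x_k|^p\le\delta^p$. The second stage fails with probability at most $C(\delta/\bar u)^p$. Let $\delta\to0$.

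*Part (b).* If $x_k\to0$, then $\sum|u_k|\ge c\,a(x_0)$ by (4). Apply Proposition 1 with $p=1$.

*Part (c), local recovery.* Call $n$ consecutive revolutions a *leg*. By Assumption 3 and the Hautus test, $(z,y)$ is controllable over one leg from the nominal burn nodes. Suppose the mode remains nominal during a leg. For any $g$, there is then a control of size at most $C(|z|+|g|)$ whose end state satisfies

$$|z^+|+|y^+-J^ny-g|\le C\epsilon(|z|+|g|).\tag{10}$$

Repeat a cycle of $t_0$ coasting revolutions followed by a leg with $g=-J^ny$, omitting any burn that the mode does not permit. For $\epsilon\le1$, each cycle multiplies $|(z,y)|$ by at most some $C_2\ge1$. With conditional probability at least some $\pi\in(0,1)$, the factor is at most $C_2\epsilon$.

Choose $q>0$ with $C_2^q(1-\pi/2)<1$, and require $\epsilon^q\le\frac12$. At the cycle times, $|(z,y)|^q$ is then a supermartingale that tends to zero. By the maximal inequality, the thrust bound is ever exceeded with probability at most $C(|(z_0,y_0)|/\bar u)^q$. Since $u_k\to0$, also $s_k\to0$. This proves the first claim.

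*Part (c), large deviations.* Start from $z=0$ and coast for $t_0$ revolutions. The mode is then nominal with probability at least $c$. In this paragraph, form $|\cdot|_N$ with $J^n$ in place of $J$, and let $H=|z|+|y|_N/N$. For a small fixed $\delta$, choose $N=2^bn\le C(1+|x|/(\delta\bar u))$ with $H\le\delta\bar u$.

Suppose that no outage occurs. Run $N$ legs, with inputs $g$ of size at most $CH$ chosen by Lemma 6 to cancel $y$. For small $\epsilon$, (10) shows that the final state has $|z|\le C\epsilon H$ and $y=\sum_{h<N}J^{nh}e_h$ with $|e_h|\le C\epsilon H$. Thus $|y|_{N/2}\le C\epsilon NH$, and replacing $N$ by $N/2$ does not increase $H$ when $\epsilon$ is small.

Continue halving until the horizon equals $n$. This takes at most $2N$ legs, all burns are at most $C\delta\bar u$, and the final state has $|(z,y)|\le C\delta\bar u$. For small $\delta$, the burns are admissible and local recovery succeeds with probability at least $\frac12$. The required run of nominal modes has probability at least $p_{11}^{2nNT}$, which gives the bound. ∎

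When the neutral modes can be corrected safely, the remaining question is how much time this takes.

**Theorem 2.** Let Assumptions 1–3 hold with $\rho(1)<1$. Fix $\bar u$, an initial mode, a state $x$ with $z=0$, and a tolerance $0<\delta<a(x)$. Let $\mathcal R_N$ be the infimum, over admissible policies for (2), of the probability that the event

$$\{x_k\to0\ \text{ and }\ |x_k|\le\delta\text{ for all }k\ge NT\}$$

fails. Then $\mathcal R_N=N^{1-\alpha+o(1)}$ as $N\to\infty$.

*Proof.* Constants may now depend on $x$, $\delta$ and $\bar u$.

Let $p>\alpha$, so that $\rho(p)>1$ by Lemma 4. On the stated event, (4) gives $\sum_{k<NT}|u_k|\ge c$. Hölder's inequality then gives $\sum|u_k|^p\ge cN^{1-p}$. By Proposition 1, $\mathcal R_N\ge1-\exp(-cN^{1-p})$.

Let $1<p<\alpha$, and apply Proposition 2 with $\lfloor N/(K\log N)\rfloor$ in place of $N$. For $K$ large, (8) gives $\sum_{k\ge NT}\mathbb E|x_k|^p\le CN^{-p}$. Hence $\mathcal R_N\le C(N/\log N)^{1-p}$. Let $p\to\alpha$ in both bounds. ∎

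### 4.4 Nonlinear Dynamics with a Path Constraint

For system (1), let $V^R(x,i)$ be the optimal probability that $x_k\to0$ and $|x_k|\le R$ for all $k$. In the circular restricted three-body problem, let $\mathcal C_k(x)$ be the offset in Jacobi constant from the baseline orbit. It is smooth and periodic, with $\mathcal C_k(0)=0$ and $\mathcal C_{k+1}(F_k(x,0))=\mathcal C_k(x)$.

**Theorem 3.** Let the linearization of (1) satisfy Assumptions 1–3.

(a) Suppose $\rho(1)<1$ and $1<p<\alpha$. For all $R,\delta>0$, there are $\bar u_0>0$ and a periodic, mode-dependent state feedback which, for every $\bar u\le\bar u_0$, certifies

$$1-V^R(x,i)\le\frac{C|z|^p+\delta|x|^p}{\bar u^p}.$$

The constant $C$ is independent of $R$ and $\delta$. If $p=2$, the feedback is linear.

(b) Suppose $\rho(1)>1$. There are $R_0,c>0$ such that, for all $R,\bar u\le R_0$,

$$V^R(x,i)\le\exp\big(-c\,|\mathcal C_0(x)|/\bar u\big).$$

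*Proof.* *Part (a).* For the unconstrained linear system, define

$$\Psi_k(x,i)=\inf\ \mathbb E\sum_{l\ge k}\big(|u_l|^p+\kappa|x_l|^p\big).$$

In (8), choose first $N$ large and then $\kappa$ small. This gives $\Psi_0\le C|z|^p+\delta|x|^p$, and all $\Psi_k$ are finite. By superposition, each $\Psi_k^{1/p}$ is a norm.

Since the costs are nonnegative, $\Psi$ satisfies the Bellman equation [19]. By strict convexity, that equation has a unique minimizer $u=K_k(x,i)$, and $|K_k|^p+\kappa|x|^p\le\Psi_k$. For $p=2$, $\Psi_k$ is quadratic and $K_k$ is linear.

Apply this feedback to (1). The next state differs from the linear one by $O(|x_k|^2)$, which changes $\Psi_{k+1}$ by $O(|x_k|^{p+1})$. There is therefore $R'\in(0,R]$ such that

$$\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le\Psi_k-\tfrac\kappa2|x_k|^p\qquad\text{whenever }|x_k|\le R'.$$

Stop at the first time when $|x_k|>R'$ or $|K_k|>\bar u$. If $\bar u\le\bar u_0\triangleq\kappa^{1/p}R'$, then $\Psi_k\ge\bar u^p$ at that time. Stopping thus has probability at most $\Psi_0/\bar u^p$. On the complementary event, $\sum|x_k|^p<\infty$ almost surely.

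*Part (b).* The uncontrolled period map has a locally invariant $C^1$ center-stable manifold, tangent to $\{z=0\}$ at the origin [20]. Transporting it along the orbit gives periodic graphs $z=h_k(y,s)$ with $h_k(0)=0$ and $Dh_k(0)=0$.

Put $\zeta_k=z_k-h_k(y_k,s_k)$. Then $\zeta_{k+1}$ is a $C^1$ function of $(\zeta_k,y_k,s_k)$ and the executed burn, and it vanishes when $\zeta_k=0$ and $u_k=0$. Hence, for $|x_k|,|u_k|\le R_0$,

$$\big|\zeta_{k+1}-A^u_k\zeta_k-B^u_k(I+\Delta_k)u_k\big|\le\omega(R_0)\big(|\zeta_k|+|u_k|\big),$$

where $\omega(R_0)\to0$ as $R_0\to0$.

For $p=1$, the functions $W_k$ of Lemma 3 are Lipschitz. So, for small $R_0$, inequality (6) holds for $\zeta$ with $c/2$ in place of $c$. Moreover, once $|\zeta_k|>K\bar u$ for a suitable constant $K$, it keeps increasing while $|x_k|\le R$, and success is impossible.

Repeat the proof of Proposition 1, stopping when $|\zeta_k|>K\bar u$ or $|x_k|>R$. It gives

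$$\mathbb E\Big[\mathbb 1_{\text{success}}\exp\Big(c\sum|u_k|/\bar u\Big)\Big]\le1.$$

Each step changes $\mathcal C_k(x_k)$ by at most $C|u_k|$, so success requires $\sum|u_k|\ge c|\mathcal C_0(x)|$. ∎

## 5. Application to Halo Orbits

### 5.1 Evaluation of the Threshold

Let $D_k(m)$ be the diagonal matrix whose $i$th entry is $m$ if mode $i$ permits a burn at node $k$, and $1$ otherwise. Define

$$S(m)=\operatorname{spr}\big(D_0(m)\mathcal P\,D_1(m)\mathcal P\cdots D_{T-1}(m)\mathcal P\big).$$

Thus $S(0)$ is the decay factor per revolution of the probability that no burn opportunity occurs.

**Proposition 3.** Let Assumptions 1–3 hold.

(a) Suppose $d=1$ and the errors follow (3) with independent $w_l$. Then

$$\rho(p)^{pT}=\Lambda^pS(m_p),\qquad m_p=\min_{g\in\mathbb R}\mathbb E|1-g(1+\epsilon_mw_4)|^p.$$

(b) For every $d$, $\rho(1)^T\ge\Lambda S(0)$. If $B^u_k$ has rank $d$ at each burn node, then $\rho(1)^T\to\Lambda S(0)$ as $\epsilon\to0$.

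*Proof.* (a) Let $b=(B^u_k)^\top$. For $z\ne0$, write $u=-gA^u_kz\,b/|b|^2+u_\perp$ with $b^\top u_\perp=0$. The next state is

$$A^u_kz\,\big(1-g(1+\epsilon_mw_4)\big)+\epsilon_p\,b^\top(w\times u_\perp).$$

The last term is centered and independent of $w_4$, so $u_\perp=0$ is optimal by Jensen's inequality. Writing $v_k(z,i)^p=\chi_k(i)|z|^p$, the operator $\mathcal B_p$ acts as $\chi_k=|A_k^u|^pD_k(m_p)\mathcal P\chi_{k+1}$. The formula follows.

(b) The lower bound comes from the event that no burn opportunity occurs. For the upper bound, fix $\Lambda'>\Lambda$ and choose periodic norms in which $|A^u_kz|\le\Lambda'^{1/T}|z|$. Cancel $z$ at every opportunity, which leaves an error of at most $C\epsilon|z|$. Then $\rho(1)^T\le\Lambda'S(C\epsilon)$, with $C$ depending on $\Lambda'$ but not on the errors. Let $\epsilon\to0$ and then $\Lambda'\downarrow\Lambda$. ∎

In case (a), the threshold does not depend on the size of the pointing error.

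### 5.2 Sensitivity to Outage Duration

With recovery rate $\lambda_R$ and orbital period $t_{\rm orb}$, the model of [1] has $p_{ff}^T=e^{-\lambda_Rt_{\rm orb}}$. By (5), the obstruction of Theorem 1(b) applies whenever

$$\frac1{\lambda_R}>\frac{t_{\rm orb}}{\ln\Lambda},\tag{11}$$

that is, whenever the mean outage exceeds the e-folding time of the orbit. Smaller errors, rarer failures and additional backup nodes can change the constant $c$, but they cannot remove the obstruction.

For low-thrust propulsion with a burn at every nominal node, $S(0)=p_{ff}^T$. Under the rank condition of Proposition 3(b), condition (11) is then sharp in the small-error limit.

Table 1 evaluates Proposition 3(a) in this limit. It uses the 95th-percentile recovery time $TTR_{95}=\ln20/\lambda_R$ of [1]. The first row is roughly the instability of the Earth-Moon 9:2 near-rectilinear halo orbit, and the others represent strongly unstable halo orbits.

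**Table 1.** Low-thrust thresholds for $d=1$ as $\epsilon_m\to0$, with times in revolutions.

| $\Lambda$ | $TTR_{95}$ at $\rho(2)=1$ | $TTR_{95}$ at $\rho(1)=1$ | $\alpha$ at $TTR_{95}=0.1$ |
|---|---|---|---|
| 2.2 | 1.90 | 3.80 | 38 |
| 100 | 0.33 | 0.65 | 6.5 |
| 1000 | 0.22 | 0.43 | 4.3 |

Mean square stabilizability of (2) implies $\rho(2)<1$, so it places a design on the safe side of the threshold. Between the two thresholds in the table, no mean square stabilizing gain exists. Nevertheless, the neutral modes can still be corrected at arbitrarily small risk.

As an example of Theorem 3, take a halo family that is locally parametrized by its Jacobi constant. Place the spacecraft on a neighboring member with $|\mathcal C_0(x)|=K\bar u$ and $|x|=O(\bar u)$. The family is tangent to the neutral subspace, so $z=O(\bar u^2)$. If $\rho(1)<1$, the optimal probability of transferring to the baseline orbit tends to $1$ as $\bar u\to0$, for every fixed $K$. If $\rho(1)>1$, it remains at most $e^{-cK}$ within a small tube, although the initial orbit could be followed indefinitely without a burn.

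**Remark 2.** The obstruction comes from the combination of the two uncertainties. Without MTEs, (10) gives $\rho(1)<1$ for small errors, and the proof of Theorem 1(a) applies with a single mode. Without MEE, suppose that at some burn node the burns in $\ker B^u_k$ affect every neutral left eigenvector. Proposition 2 does not use the nondegeneracy in Assumption 2, so it applies to $(y,s)$ with these burns alone. It gives $V=1$ on $\{z=0\}$ for every chain satisfying Assumption 1.

## 6. Conclusion

Under Assumptions 1–3, the first moment of the unstable coordinates determines whether the neutral modes of the linearized dynamics affect recoverability. When $\rho(1)<1$ they do not, and the risk of correcting them decays as $N^{1-\alpha+o(1)}$ with the time allowed. When $\rho(1)>1$, each unit of $\Delta v$ carries a risk that no policy can avoid. The same distinction holds for small-thrust transfers between neighboring halo orbits in the nonlinear dynamics.

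The boundary case $\rho(1)=1$ is not decided here, and the constant in the exponential bound is not explicit. The low-risk policies also require exact navigation and arbitrarily small burns. Extending the risk-time trade-off to navigation error and a minimum impulse remains open.
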